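# Multiplayer Reach-Avoid Differential Games in 3D Space with a Point Target and No Fixed Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article considers a reach-avoid game between $n$ pursuers and $m$ evaders in 3D space, with simple motion, a point target, point capture and nonanticipative strategies. Ties at the target count for the evaders. Agasti, Reddy and Bhikkaji solved this game for $n\ge m$ pursuers committed to a one-to-one assignment. Here the pursuers may cooperate, change targets and capture several evaders each. Under an explicit speed condition, a linear program gives the exact number of evaders that can be kept from the target, for all $n,m$ and almost every initial state. The condition holds whenever each pursuer that may capture repeatedly is more than three times as fast as every evader. It is sharp apart from its equality case, and without it deciding the winner is NP-hard. For evader-to-pursuer speed ratio $\alpha<1$, we show that $\Theta((1-\alpha)^{-2})$ pursuers, starting at the target and capturing without limit, are necessary and sufficient to capture arbitrarily many evaders. Finally, for single-capture pursuers whose speeds differ from the evaders' speeds, we find the sharp factor by which commitment can lower the Value, at almost every state won by the pursuers.

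## I. Introduction

In a multiplayer reach-avoid differential game (MRADG), a team of evaders tries to reach a target that a team of pursuers defends. Following Isaacs [2], the Game of Kind (GoK) asks which team wins, and the Game of Degree (GoD) asks by how much. The state space is large, so the usual approach is to solve small subgames and combine them by a matching [3]–[5].

Agasti, Reddy and Bhikkaji [1] carried this out for a point target in 3D space. They obtained the winning regions [1, Thm. 4] and the Value [1, Thm. 5] from a linear program, under three restrictions:

- pursuers and evaders are paired one-to-one;
- $n\ge m$;
- the pairing never changes.

They proposed the removal of each restriction as future work. In general, a fixed matching gives only a lower bound on what the pursuers can achieve. For other targets it is beaten by coalitions [5] and by reassignment [6].

The game with one evader and several faster pursuers is well understood [7], [8]. With many evaders, the choice of coalitions is a set packing problem, for which approximations are known [5], [8]. Successive capture by one pursuer has been studied for two evaders and a half-plane target [9], [10], and for a prescribed capture order [11]. The closest work is [12], where one pursuer guards a point in the plane against many equally fast evaders without a prescribed order. Its guarantees need a positive capture radius, and finite-time capture is proved against evaders that do not coordinate.

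### Contributions

We study the game of [1] with all three restrictions removed. Each pursuer has a capacity, which is the number of evaders it may capture.

1. Theorem 1 gives the exact number, or total weight, of evaders that can be kept from the target. It holds at almost every state under a speed condition (Assumption 1), which is vacuous for the single-capture pursuers of [1].
2. Theorem 2 shows that the formula fails on an open set whenever the speed condition is strictly violated. Theorem 3 shows that the GoK with unlimited capacity is NP-hard when speed ratios up to any fixed $\alpha>1/3$ are allowed. For ratios below $1/3$, Theorem 1 solves it in polynomial time.
3. Theorem 4 determines, up to absolute constants and for every ratio $\alpha<1$, how many pursuers of unlimited capacity must start at the target to capture every finite team of evaders.
4. Theorem 5 treats the distance payoff of [1] for unit capacities, when no speed ratio equals one. At almost every state won by the pursuers, the Value exceeds the committed Value by a factor of at most $(1-\bar\alpha^2)^{-1/2}$, where $\bar\alpha$ is the largest ratio below one. The factor is sharp, and an explicit sufficient condition makes the two Values equal.

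### Novelty and Differences with Existing Literature

1. The matching in Theorem 1 is optimal among all team strategies. The result covers $n<m$ and evaders that outrun some pursuers.
2. In contrast to [11], no capture order is prescribed. In contrast to [12], capture is pointwise and is guaranteed against coordinated evaders.
3. To our knowledge, the threshold $1/3$, the team size $\Theta((1-\alpha)^{-2})$ and the sharp factor in the GoD are new.
4. Several tools are known: parallel pursuit [13], [14], evasion from slower pursuers [15], and separation of trajectories by an optimal assignment [16]. Returning to the origin after each interception appears in [17] for targets of constant velocity.

### Organization

Section II defines the game. Section III collects three lemmas about a single evader. Section IV treats the multiplayer GoK and GoD. Section V gives examples, and Section VI lists what remains open.

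## II. Preliminaries and Problem Formulation

The evaders $E_i$, $i\in M=\{1,\dots,m\}$, and the pursuers $P_j$, $j\in N=\{1,\dots,n\}$, move in $\mathbb R^3$ according to
$$\dot x_{E_i}=u_i,\quad \|u_i\|\le U_i,\qquad \dot x_{P_j}=v_j,\quad \|v_j\|\le V_j,$$
with measurable controls and $U_i,V_j>0$. The target is the origin. In the initial state $\mathbf x$, no evader is at the origin or at the position of a pursuer. Positions written without a time argument are initial positions, unless stated otherwise. Put
$$\alpha_{ij}=U_i/V_j,\qquad \tau_i=\|x_{E_i}\|/U_i,\qquad \sigma_j=\|x_{P_j}\|/V_j .$$
Thus $\tau_i$ and $\sigma_j$ are the travel times to the target. A *direct run* is the straight motion to the origin at full speed.

### Termination

Pursuer $P_j$ has an integer capacity $c_j\ge1$, called *unlimited* if $c_j\ge m$. While it has made fewer than $c_j$ captures, it may capture an evader whose position coincides with its own, away from the origin. As in the terminal set of [1], a meeting is a capture only if the pursuer designates it as one.

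An evader is *active* until it is captured or reaches the origin. As in [1], an arrival counts even if a pursuer is at the origin. Play continues after an arrival. An evader that never arrives is *stopped*.

### Strategies

A pursuer strategy maps the evaders' controls to the pursuers' motions and capture decisions. It is nonanticipative: its output on $[0,t]$ depends only on its input on $[0,t]$. No assignment is imposed.

Each evader strategy constructed below consists of pieces whose motion is determined by observations made up to the start of the piece. A piece ends at a preset time or at a first hitting time. These times accumulate only from the left, at finitely many instants. Such a strategy generates a unique play against any pursuer strategy, built piece by piece. Hence the guarantees of the two teams cannot contradict each other.

### Game of Kind and Game of Degree

Let $\mathsf R_P$ be the set of states from which the pursuers can ensure that every evader is captured. Let $\mathsf R_E$ be the set from which the evaders can ensure at least one arrival.

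As in [1], the payoff $J$ in $\mathsf R_P$ is the sum of the distances of the capture points from the origin. We set $J=0$ if some evader is never captured. The Value $\mathcal V(\mathbf x)$ is the supremum over pursuer strategies of the infimum of $J$ over evader controls.

### Problem formulation and solution approach

We ask when the pairwise outcomes determine the unrestricted game, and what happens when they do not. These outcomes are recorded in the set of *winning pairs*
$$\mathcal W=\{ij\in M\times N:\ \alpha_{ij}\le1,\ \sigma_j<\tau_i\},$$
which are the pairs with positive payoff in [1]. We first show that, at almost every state, the evaders can confine all captures to $\mathcal W$. We then determine when a pursuer can win several of its pairs in succession.

## III. Single-Evader Differential Game

For $\alpha_{ij}\le1$, define
$$\mathcal A_{ij}=\{z:\|z-x_{E_i}\|\le\alpha_{ij}\|z-x_{P_j}\|\},\qquad a_{ij}=\operatorname{dist}(0,\mathcal A_{ij}).$$
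Then $a_{ij}>0$ exactly when $ij\in\mathcal W$. The set $\mathcal A_{ij}$ is a half-space if $\alpha_{ij}=1$. Otherwise it is the Apollonius ball with center and radius
$$o_{ij}=\frac{x_{E_i}-\alpha_{ij}^2x_{P_j}}{1-\alpha_{ij}^2},\qquad r_{ij}=\frac{\alpha_{ij}\|x_{E_i}-x_{P_j}\|}{1-\alpha_{ij}^2}.\tag{1}$$
For a winning pair, $a_{ij}$ is the one-versus-one Value used in [1].

The first lemma is the classical parallel pursuit [13], [14]. We include the proof for completeness.

**Lemma 1.** *Let $\alpha_{ij}\le1$, $d=\|x_{E_i}-x_{P_j}\|$ and $\xi=(x_{E_i}-x_{P_j})/d$. Let $P_j$ use*
$$v_j=u_i+\lambda\xi,\qquad \lambda=-\langle u_i,\xi\rangle+\sqrt{\langle u_i,\xi\rangle^2+V_j^2-\|u_i\|^2}.\tag{2}$$
*Up to the first meeting, the distance between the players decreases at the rate $\lambda\ge V_j-U_i$, and $E_i$ stays in the initial set $\mathcal A_{ij}$.*

*Proof.* Direct calculation gives $\|v_j\|=V_j$ and $\lambda\ge0$. Hence $\lambda=\|v_j-u_i\|\ge V_j-U_i$. Also
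$$x_{E_i}(t)-x_{P_j}(t)=\Big(d-\int_0^t\lambda\Big)\xi,$$
so $\int_0^t\lambda\le d$ up to the meeting. It remains to show that $y=d^{-1}\int_0^tu_i$ lies in $D=\{y:\|y\|\le\alpha_{ij}\|y+\xi\|\}$, a closed convex set containing $0$.

If $\alpha_{ij}<1$, then $\lambda>0$, and $\|u_i\|\le\alpha_{ij}\|v_j\|$ gives $u_i/\lambda\in D$. The vector $y$ is an integral of these points with weights $\lambda/d$ of total mass at most one, so $y\in D$.

If $\alpha_{ij}=1$, then $D=\{y:\langle y,\xi\rangle\ge-1/2\}$. The claim follows by integrating $\lambda\ge-2\langle u_i,\xi\rangle$. ∎

The next lemma supplies the evaders' strategies. The claim inside its proof is a form of Chernous'ko's evasion theorem [15].

**Lemma 2.**

1. *If $E_i$ makes a direct run, a pursuer $P_j$ with $\alpha_{ij}\le1$ can capture it only if $\sigma_j<\tau_i$.*
2. *For every $\eta>0$, $E_i$ has a strategy that meets no strictly slower pursuer away from the origin and, unless it is captured, arrives by time $\tau_i+\eta$. While it is active,*
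$$t+\|x_{E_i}(t)\|/U_i\le\tau_i+\eta.\tag{3}$$

*Proof.* Whatever the evader does, a capture at time $t$ and point $z\ne0$ by a pursuer with $\alpha_{ij}\le1$ implies
$$\sigma_j\le t+\|z\|/V_j\le t+\|z\|/U_i.\tag{4}$$
For a direct run, the right side equals $\tau_i$. Equality throughout would force $U_i=V_j$ and $x_{P_j}=z+V_jtz/\|z\|=x_{E_i}$, which is excluded. This proves part 1.

For part 2 we use the following claim.

*Claim.* Consider $k$ strictly slower pursuers, none at the evader's position, a unit vector $e$ and a tolerance $\zeta>0$. Using finitely many straight segments at full speed, the evader can avoid these pursuers forever while staying within $\zeta$ of $x_{E_i}+U_ite$ at every time $t$.

Let $k=1$, and let the pursuer's speed be $\beta U_i$ with $\beta<1$. Fix $\delta>0$ smaller than the initial distance. The evader moves along $e$ until the distance equals $\delta$, if this ever happens. From then on it repeats the following rule, in which $r$ is the current vector from pursuer to evader, $d=\|r\|$ and $\phi=\angle(r,e)$.

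- If $\phi\le\pi/2$, move along $e$ forever.
- Otherwise, take a side step of length $d$ along a unit vector $\nu\perp r$ satisfying $e=(\cos\phi)\,r/d+(\sin\phi)\,\nu$.

In both cases, after the evader has moved a length $s$, the distance is at least
$$\sqrt{d^2+s^2}-\beta s\ge d\sqrt{1-\beta^2}.$$
The vector $r+d\nu$ has length $\sqrt2\,d$ and makes the angle $\phi-\pi/4$ with $e$. During a side step the pursuer moves at most $\beta d$. So a side step at most triples $d$, and it lowers $\phi$ by at least
$$\omega=\pi/4-\arcsin(\beta/\sqrt2)>0 .$$
There are therefore at most $Q=\lceil\pi/\omega\rceil$ side steps and at most $Q+2$ segments. The deviation from the nominal motion is at most $3^Q\delta$, and the distance to the pursuer stays at least $\mu=\delta(1-\beta^2)^{(Q+1)/2}$. A small $\delta$ proves the case $k=1$.

For $k>1$, let a virtual evader play this strategy against the last pursuer, with tolerance $\zeta/2$. During each of its segments, the real evader applies the claim for the other $k-1$ pursuers, in the direction of that segment and with tolerance $\min\{\zeta,\mu\}/(2Q+4)$. The real evader then stays within $\min\{\zeta,\mu\}/2$ of the virtual one. So it also avoids the last pursuer, and the claim follows.

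Now fix $\zeta\in(0,1)$. From its current position $y$, the evader applies the claim for a time $\|y\|/U_i$, with direction $-y/\|y\|$ and tolerance $\zeta\|y\|$, and then repeats. Each stage multiplies its distance from the origin by at most $\zeta$. It therefore arrives by time $\tau_i/(1-\zeta)$, which is at most $\tau_i+\eta$ for small $\zeta$.

Finally, $t+\|x_{E_i}(t)\|/U_i$ is nondecreasing along this motion, continued past any capture, and it ends at the arrival time. This gives (3). ∎

The third lemma compares a possible capture point with $a_{ij}$. It is used only for the GoD.

**Lemma 3.** *Let $\alpha_{ij}\le\bar\alpha<1$ and $\theta=\arcsin\bar\alpha$.*

1. *At each boundary point $z$ of $\mathcal A_{ij}$, the inward normal makes an angle of at most $\theta$ with $x_{E_i}-z$.*
2. *Let $z\notin\{0,x_{E_i}\}$ and $\Delta\ge0$. Suppose that $\alpha_{ij}\|z-x_{P_j}\|\le\|z-x_{E_i}\|+\Delta$ and $\angle(z,x_{E_i}-z)\le\psi\le\pi/2$. Then*
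$$a_{ij}\ge\|z\|\cos(\psi+\theta)-\frac{\Delta}{1-\bar\alpha}.$$

*Proof.* By (1), $\|x_{E_i}-o_{ij}\|=\alpha_{ij}r_{ij}$. Seen from a boundary point of $\mathcal A_{ij}$, the concentric ball of this radius subtends the half-angle $\arcsin\alpha_{ij}$. This proves part 1.

For part 2, let $w$ be the unit vector along $x_{E_i}-z$. The function $F(y)=\|y-x_{E_i}\|-\alpha_{ij}\|y-x_{P_j}\|$ is negative at $x_{E_i}$. It increases at a rate of at least $1-\bar\alpha$ along the ray from $x_{E_i}$ through $z$. Since $F(z)\ge-\Delta$, this ray leaves $\mathcal A_{ij}$ at a point $z+\ell w$ with $\ell\ge-\Delta/(1-\bar\alpha)$.

Let $\nu$ be the inward unit normal there. By part 1, $\angle(\nu,w)\le\theta$. Every $y\in\mathcal A_{ij}$ therefore satisfies
$$\|y\|\ge\langle y,\nu\rangle\ge\langle z+\ell w,\nu\rangle\ge\|z\|\cos(\psi+\theta)-\frac{\Delta}{1-\bar\alpha}.\qquad∎$$

## IV. Multiplayer Differential Game

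The three restrictions of [1] are replaced by one condition on the speeds.

**Assumption 1.** If $c_j\ge2$, and $i\ne l$ satisfy $\alpha_{ij},\alpha_{lj}\le1$, then
$$4\alpha_{ij}\alpha_{lj}<(1-\alpha_{ij})(1-\alpha_{lj}).\tag{5}$$

For $\alpha<1$ write $\kappa(\alpha)=2\alpha/(1-\alpha)$. Inequality (5) says that both ratios are below one and that $\kappa(\alpha_{ij})\kappa(\alpha_{lj})<1$. For two equal ratios it reads $\alpha<1/3$.

A state is *regular* if, for every evader $E_i$ that is strictly faster than some pursuer, $\sigma_j\ne\tau_i$ for all $j$ with $\alpha_{ij}\le1$. Almost every state is regular. If all $\alpha_{ij}\le1$, every state is regular.

### A. Game of Kind

For weights $w_i\ge0$, consider the linear program
$$\Phi_w(\mathbf x)=\max\Big\{\sum_{ij\in\mathcal W}w_i\gamma_{ij}\ :\ \gamma\in\mathbb R_{\ge0}^{\mathcal W},\ \ \sum_j\gamma_{ij}\le1\ \ \forall i,\ \ \sum_i\gamma_{ij}\le c_j\ \ \forall j\Big\}.\tag{6}$$
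Write $\Phi$ for its value when all weights equal one. The constraint matrix is the incidence matrix of a bipartite graph, so an integral optimum exists and can be found in polynomial time [18].

**Theorem 1 (Exact solution).** *Let Assumption 1 hold and let $\mathbf x$ be regular. The pursuers can ensure that the stopped evaders have total weight at least $\Phi_w(\mathbf x)$. The evaders can ensure that this weight is at most $\Phi_w(\mathbf x)$. In particular,*
$$\mathbf x\in\mathsf R_E\iff\Phi(\mathbf x)<m.$$
*If no $\alpha_{ij}$ equals one, then also $\mathbf x\in\mathsf R_P\iff\Phi(\mathbf x)=m$.*

*Proof.* **Evaders.** An evader with no strictly slower pursuer makes a direct run. By Lemma 2, it can be captured only within a winning pair.

Every other evader uses part 2 of Lemma 2. By (3) and (4), its capture by $P_j$ requires $\alpha_{ij}\le1$ and $\sigma_j\le\tau_i+\eta$. For small $\eta$, regularity turns this into $\sigma_j<\tau_i$.

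All uncaptured evaders arrive. So the stopped evaders are exactly the captured ones, and the captures form a feasible point of (6).

**Pursuers.** Fix an integral optimum of (6). Each pursuer captures only the evaders allotted to it. A pursuer with one allotted evader uses Lemma 1. This stops the evader because $0\notin\mathcal A_{ij}$, and captures it in finite time if $\alpha_{ij}<1$.

A pursuer $P_j$ with several allotted evaders first makes a direct run. It reaches the origin strictly before any of them can. It then makes round trips from the origin.

At the start of a trip, let $\tau_i>0$ denote the current travel times of its remaining evaders, and put $\kappa_i=\kappa(\alpha_{ij})$. The pursuer selects an evader $E_i$ that minimizes $\sqrt{\kappa_i}\,\tau_i$. By Lemma 1, it captures $E_i$ away from the origin within the time $U_i\tau_i/(V_j-U_i)$. The return takes no longer than the chase, so the trip lasts at most $\kappa_i\tau_i$.

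For every other remaining evader $E_l$, the selection rule and (5) give
$$\kappa_i\tau_i\le\sqrt{\kappa_i\kappa_l}\;\tau_l<\tau_l .$$
The pursuer is thus back at the origin strictly before $E_l$ can arrive. By induction it captures all its allotted evaders.

The statements about $\mathsf R_E$ and $\mathsf R_P$ follow by taking unit weights. ∎

*Remark 1.* For unit capacities, Theorem 1 shows that the criterion of [1, Thm. 4] still decides, at regular states, whether the target can be reached when the pursuers cooperate and change targets. Equal speeds are excluded from the last statement because a lone pursuer cannot catch an equally fast evader that runs away.

*Remark 2.* The strategies in Theorems 1 and 5 use full speed, so these theorems also hold for the constant-speed controls of [1]. The law (2) uses the evader's current velocity. When all ratios are below $1/3$, positions suffice in Theorem 1: every pursuer first goes to the origin, and on each trip it heads straight at the selected evader. The same bound $\kappa_i\tau_i<\tau_i$ on the trip then holds.

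We next show that (5) cannot be relaxed. Two evaders on opposite sides of the target copy the pursuer's motion along their common axis, while slowly closing in.

**Lemma 4.** *Consider a pursuer of unit speed and two evaders of speeds $\alpha_1,\alpha_2<1$, placed at $\alpha_1\tau_1e$ and $-\alpha_2\tau_2e$ for a unit vector $e$. Put $p(t)=\langle x_P(t),e\rangle$, $A=\tau_1-p(0)$ and $B=\tau_2+p(0)$. Suppose that*
$$-\tau_1<p(0)<\tau_2,\qquad \kappa(\alpha_1)A>B,\qquad \kappa(\alpha_2)B>A.\tag{7}$$
*Then the evaders can ensure that one of them arrives, within a time that is locally bounded in $(\tau_1,\tau_2,p(0))$.*

*Proof.* For $\beta\in(0,1)$ put $A'=\tau_1-\beta p(0)$ and $B'=\tau_2+\beta p(0)$. Choose $\beta$ near one and $\eta>0$ small, so that
$$\alpha_1(A'-\eta)>\frac{1-\beta\alpha_1}{1+\beta}(B'+\eta),\qquad \alpha_2(B'-\eta)>\frac{1-\beta\alpha_2}{1+\beta}(A'+\eta).\tag{8}$$
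This is possible because, at $\beta=1$ and $\eta=0$, these are the last two inequalities of (7).

For $0\le t\le T$ define
$$f(t)=1-t/T,\qquad \tilde p(t)=p\big(\max\{0,t-\eta f(t)\}\big),$$
$$g_1=A'f+\beta\tilde p,\qquad g_2=B'f-\beta\tilde p .$$
Then $g_1(0)=\tau_1$, $g_2(0)=\tau_2$ and $|\tilde p-p|\le\eta f$. Both $g_1$ and $g_2$ have Lipschitz constant at most
$$\max\{|A'|,|B'|\}/T+\beta(1+\eta/T),$$
which is below one for large $T$. The evaders can therefore follow $\alpha_1g_1(t)e$ and $-\alpha_2g_2(t)e$. They do so until the first time at which $p=g_2$ or $p=-g_1$.

Suppose that $t<T$ and $-g_1\le p\le g_2$. From $p\le g_2\le(B'+\eta)f-\beta p$ we obtain $p\le(B'+\eta)f/(1+\beta)$. By (8),
$$\alpha_1g_1-p\ge\alpha_1(A'-\eta)f-(1-\beta\alpha_1)p>0 .$$
Symmetrically, $p>-\alpha_2g_2$. So the pursuer meets neither evader, and $g_1,g_2>0$.

If $p=g_2$ at some $t<T$, the pursuer's travel time to the target is at least that of $E_2$. Then $E_2$ makes a direct run and arrives, by Lemma 2. The case $p=-g_1$ is symmetric. If neither event occurs, then $g_1+g_2=(\tau_1+\tau_2)f\to0$, and both evaders arrive at time $T$.

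In every case there is an arrival by time $2T+|p(0)|$. The same $\beta,\eta,T$ serve for all nearby data. ∎

**Theorem 2 (Sharpness).** *Fix any speeds and capacities. Suppose that some $j$ with $c_j\ge2$ and some $i\ne l$ with $\alpha_{ij},\alpha_{lj}\le1$ satisfy*
$$4\alpha_{ij}\alpha_{lj}>(1-\alpha_{ij})(1-\alpha_{lj}).$$
*Then there is a nonempty open set of states on which $\Phi=2$, while the evaders can ensure that at most one of them is stopped.*

*Proof.* Scale time so that $V_j=1$, and rename the two evaders $E_1,E_2$. Lowering their speeds slightly if necessary, we may assume that they use speeds $\alpha_1,\alpha_2<1$ with $\kappa(\alpha_1)\kappa(\alpha_2)>1$. Then (7) holds with $P_j$ at the origin, $\tau_1=\sqrt{\kappa(\alpha_2)}$ and $\tau_2=\sqrt{\kappa(\alpha_1)}$.

Let these three players start within $\delta$ of those positions, with $x_{P_j}\ne0$. The evaders first move to their nominal positions, which takes time $O(\delta)$. For small $\delta$, (7) still holds, and Lemma 4 gives an arrival within a uniformly bounded time.

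Place the other pursuers so far away that they can reach neither an evader nor the target in that time. Place the other evaders so near the origin that their direct runs end before any pursuer can reach them or the target. These conditions hold on a nonempty open set, on which $\mathcal W=\{1j,2j\}$. ∎

Beyond the threshold, no other polynomial-time criterion can replace (6), unless P = NP.

**Theorem 3 (Hardness).** *Fix a rational $\alpha\in(1/3,1)$. Consider games with one pursuer of unit speed and unlimited capacity that starts at the target, and with evaders whose positions are rational and whose speeds are rational and at most $\alpha$. It is NP-hard to distinguish $\mathbf x\in\mathsf R_P$ from $\mathbf x\in\mathsf R_E$.*

*Proof.* A grid graph is a finite subset of $\mathbb Z^2$ in which points at distance one are adjacent. Deciding whether it has a Hamiltonian circuit is NP-complete [19]. We may assume that the graph is connected and has minimum degree at least two.

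Let $v$ be the top vertex of the rightmost column. It has exactly two neighbors, one of which is $v-(0,1)$. Add the vertex $v+(1,-1)$, which is adjacent only to $v-(0,1)$. The new graph has a Hamiltonian path starting at $v$ exactly when the old graph has a Hamiltonian circuit.

Place the new graph in the plane orthogonal to $e=(0,0,1)$, with $v$ at the origin. Let $g$ be the number of its other vertices. Their norms lie in $[1,g]$. Put
$$\kappa=\kappa(\alpha)>1,\qquad U_0=\frac1{100g(g+1)},\qquad \Delta=g+0.2,$$
$$\tau_1=\frac{4g}{U_0}+\frac1{\kappa-1},\qquad \tau_2=\kappa(\tau_1+\Delta)+\Delta .$$
At each of the $g$ vertices place a slow evader of speed $U_0$. Place evaders $E_1,E_2$ of speed $\alpha$ at $\alpha\tau_1e$ and $-\alpha\tau_2e$. This instance has polynomial size. Up to time $g+1$, every slow evader stays within $\zeta=1/(100g)$ of its vertex.

**Suppose that the path exists.** The pursuer captures the slow evaders in the order of the path, using Lemma 1. It finishes at a time
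$$t_1\le g(1+2\zeta)/(1-U_0)\le g+0.1 .$$
Its distance from $E_1$ is then at most
$$\sqrt{\alpha^2\tau_1^2+g^2}+\zeta+\alpha t_1\le\alpha(\tau_1+t_1)+0.05 .$$
Its distance from the origin is at most $g+1<\tau_1-t_1$. So Lemma 1 captures $E_1$ away from the origin, after a further time $t_2\le(\alpha(\tau_1+t_1)+0.05)/(1-\alpha)$.

The capture point has norm at most $\alpha(\tau_1+t_1+t_2)$. Hence the pursuer is back at the origin by time
$$t_1+t_2+\alpha(\tau_1+t_1+t_2)\le\kappa\tau_1+(\kappa+1)(t_1+0.05)<\tau_2 .$$
It then captures $E_2$ by Lemma 1. Thus $\mathbf x\in\mathsf R_P$.

**Suppose that the path does not exist.** The slow evaders and $E_2$ make direct runs, and $E_1$ moves radially outward at full speed. On $[0,g/U_0]$ the pursuer stays within $g/U_0$ of the origin, while $E_1$ and $E_2$ stay strictly farther away, because $\alpha>1/3$. Let $p(t)=\langle x_P(t),e\rangle$.

Assume first that $t-p(t)$ reaches $g+0.3$ in this interval. At that moment the first condition of (7) holds, and
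$$A=\tau_1+\Delta+0.1,\qquad B=\kappa(\tau_1+\Delta)-0.1 .$$
Clearly $\kappa A>B$, and
$$\kappa B-A=(\kappa+1)\big((\kappa-1)(\tau_1+\Delta)-0.1\big)>0 .$$
So $E_1$ and $E_2$ switch to the strategy of Lemma 4, and one of them arrives.

Otherwise $t-p(t)<g+0.3$ throughout the interval, by the end of which every slow evader has arrived or been captured. Their captures occur at $p=0$, hence before time $g+0.3$. If all were captured, the polygon from the origin through their vertices, in the order of capture, would have length less than
$$g+0.3+2g\zeta<g-1+\sqrt2 .$$
All its $g$ steps would then have length one, giving a Hamiltonian path. So some slow evader arrives, and $\mathbf x\in\mathsf R_E$. ∎

One pursuer fails above the threshold, but a larger team of fixed size can succeed. Let $n^\star(\alpha)$ be the least number of pursuers of unit speed and unlimited capacity that, starting at the target, can capture every finite team of evaders of speed $\alpha$ from every initial position.

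**Theorem 4 (Team size).** *We have $n^\star(\alpha)=1$ for $0<\alpha<1/3$, and $n^\star(\alpha)\ge2$ for $1/3<\alpha<1$. For all $\alpha\in(0,1)$,*
$$\frac{5\cdot10^{-6}}{(1-\alpha)^2}\le n^\star(\alpha)\le\frac{1.1\cdot10^{7}}{(1-\alpha)^2}.$$

*Proof.* The first two statements follow from Theorem 1 and from Lemma 4 with $\tau_1=\tau_2$ and $p(0)=0$. Put $\varepsilon=1-\alpha$.

On the unit sphere, a cap of Euclidean radius $s\le2$ has area $\pi s^2$. Consider a maximal set of unit vectors with pairwise distances at least $s$. The caps of radius $s$ around its points cover the sphere, and the open caps of radius $s/2$ are disjoint. Comparing areas gives two facts:

- the set has between $4/s^2$ and $16/s^2$ points;
- any ball of radius $h$ contains at most $(4h/s+1)^2$ of them.

**Upper bound.** Take such a set with $s=\delta=\varepsilon/400$. Around each of its points, center a regular tetrahedron of circumradius $6\delta$ and hence of inradius $2\delta$. Use one pursuer for each vertex $q_j$. This needs at most $64/\delta^2<1.1\cdot10^7\varepsilon^{-2}$ pursuers.

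It suffices to describe a round that starts and ends with all pursuers at the origin, captures one evader, and allows no arrival.

Let $\rho(t)$ be the least distance of an active evader from the origin. At first the pursuers make no captures and follow
$$x_{P_j}(t)=\min\{t,\ \|q_j\|\rho(t)\}\,\frac{q_j}{\|q_j\|}.$$
This is admissible because $\rho$ is $\alpha$-Lipschitz and $\alpha(1+6\delta)<1$. For the same reason there is a first time $t_0$ with $t_0=(1+6\delta)\rho(t_0)$, and $\rho>0$ on $[0,t_0]$. At that time each $P_j$ is at $\rho_0q_j$, where $\rho_0=\rho(t_0)$.

A nearest evader is at $\rho_0e$, where $e$ lies within $\delta$ of the center of some tetrahedron. The four pursuers of that tetrahedron use (2) against it, as in [14], while the others wait.

For every velocity $u$, one of the four vertices satisfies $\langle u,q_j-e\rangle\ge\delta\|u\|$. Since $\|q_j-e\|\le7\delta$, that pursuer has $\langle u,\xi\rangle\le-\|u\|/7$, and so
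$$\lambda\ge\sqrt{\|u\|^2/49+1-\|u\|^2}\ge1/7 .$$
The sum of the four distances starts at no more than $28\delta\rho_0$ and decreases at a rate of at least $1/7$. A capture therefore occurs within the time $196\delta\rho_0$.

All pursuers then return. They are at the origin by time $t_0+(1+398\delta)\rho_0$. This is earlier than $t_0+\rho_0/\alpha$, the first moment at which any evader could arrive.

**Lower bound.** Put $h=49\varepsilon$ and suppose that $1\le n\le1/(72h^2)$. Then $h<1/8$ and $\varepsilon<1/400$. We construct a winning team of evaders. This suffices because $1/(72\cdot49^2)>5\cdot10^{-6}$. The evaders will leave the pursuers behind one at a time.

For $k=0,\dots,n$, put $m_k=4^{n-k}\lceil10n/\varepsilon\rceil^2$. Choose a set $S_k$ of $m_k$ unit vectors with pairwise distances at least $2/\sqrt{m_k}$. The number of its points in any ball of radius $h$ is at most
$$(2h\sqrt{m_k}+1)^2\le9h^2m_k\le m_k/(8n).\tag{9}$$

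Phase $k$ begins, with the clock reset to zero, in a configuration with the following properties for some $\rho_0>0$:

- a *squad* of at least $m_k/2$ active evaders occupies distinct points $\rho_0e_i$ with $e_i\in S_k$;
- $k$ pursuers are *marked*, and each is at distance at least $4\rho_0$ from the origin.

Placing $m_0$ evaders on $S_0$ starts phase $0$. Evaders dropped from the squad stand still and are ignored.

*Slow approach.* For $0\le t<4\rho_0$ define
$$\rho(t)=\rho_0-t/4,\qquad \tilde x_j(t)=x_{P_j}\big(\max\{0,t-7\varepsilon\rho(t)\}\big),$$
$$d_i=\min_j\|\tilde x_j-\rho e_i\|,\qquad y_i=\tfrac14\max\{0,\ h\rho-d_i\}.$$
By (9), at each time at most $m_k/8$ squad members have $y_i>0$. Drop those with $y_i(0)>0$, and let the others follow $(\rho+y_i)e_i$. Their speed is at most
$$\tfrac14+\tfrac14\big(\tfrac h4+1+\tfrac{7\varepsilon}4+\tfrac14\big)<\tfrac34<\alpha .$$

Suppose that $P_j$ meets a squad member $E_i$. Then $d_i\le y_i+7\varepsilon\rho$. Together with $4y_i\ge h\rho-d_i$, this gives $y_i\ge42\varepsilon\rho/5$. Since also $y_i\le h\rho/4$, a meeting requires
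$$y_i>0\quad\text{and}\quad(1+7\varepsilon)\rho(t)<\|x_{P_j}(t)\|<4\rho(t).\tag{10}$$
A marked pursuer has norm at least $4\rho_0-t=4\rho(t)$, so it meets no squad member.

Let $t_1<4\rho_0$ be the first time at which an unmarked pursuer has norm at least $(1+7\varepsilon)\rho(t)$. If there is no such time, then by (10) the squad arrives at time $4\rho_0$. This is always the case when $k=n$.

Otherwise, mark one such pursuer and put $\rho_1=\rho(t_1)$. At least $m_k/2-2(m_k/8)=m_{k+1}$ squad members have $y_i(t_1)=0$, and by (10) they are still active. Keep exactly $m_{k+1}$ of them.

*Fast approach.* Match their directions $e_i$ bijectively to points $e_i'\in S_{k+1}$ so as to maximize $\sum_i\langle e_i,e_i'\rangle$. This way of separating trajectories is taken from [16]. Exchanging two partners shows that $\langle e_i-e_l,e_i'-e_l'\rangle\ge0$.

Each member moves at constant velocity from $\rho_1e_i$ to $\varepsilon\rho_1e_i'$, taking the time $(1+3\varepsilon)\rho_1$. This is admissible because $\alpha(1+3\varepsilon)\ge1+\varepsilon$. If a member passes through the origin, the evaders have won.

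After a fraction $s$ of the move, the squared distance between two members is at least
$$\rho_1^2\big((1-s)^2\|e_i-e_l\|^2+s^2\varepsilon^2\|e_i'-e_l'\|^2\big)\ge b^2,\qquad b=\frac{\varepsilon\rho_1}{\sqrt{m_{k+1}}}.$$
So two captures of squad members by the same pursuer are at least $b/2$ apart in time. The move lasts less than $2\rho_1$. The number of members lost is therefore at most
$$n\big(1+4\sqrt{m_{k+1}}/\varepsilon\big)\le5n\sqrt{m_{k+1}}/\varepsilon\le m_{k+1}/2 .$$

At the end of the move, all $k+1$ marked pursuers have norm at least
$$(1+7\varepsilon)\rho_1-(1+3\varepsilon)\rho_1=4\varepsilon\rho_1 .$$
Thus phase $k+1$ begins with radius $\varepsilon\rho_1$. An evader arrives in phase $n$ at the latest. ∎

*Remark 3.* The arrivals in Lemma 4 and Theorem 4 may be ties at the origin, which [1] awards to the evaders. Under the opposite rule, a pursuer of unlimited capacity could protect the target by standing on it. Under either rule, these strategies bring an uncaptured evader into every ball around the target.

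### B. Game of Degree

Let all capacities equal one, as in [1], and suppose that no $\alpha_{ij}$ equals one. Let $\mathbf x\in\mathsf R_P$ be regular. By Theorem 1, the set $\Pi$ of injections $\pi:M\to N$ with $i\pi(i)\in\mathcal W$ for all $i$ is nonempty.

For $ij\in\mathcal W$, let $s_{ij}$ be the norm of the point at which the segment from $x_{E_i}$ to the origin leaves $\mathcal A_{ij}$. Define
$$\Psi=\max_{\pi\in\Pi}\sum_ia_{i\pi(i)},\qquad \overline\Psi=\max_{\pi\in\Pi}\sum_is_{i\pi(i)},\qquad \bar\alpha=\max\{\alpha_{ij}:\alpha_{ij}<1\}.$$
Both $\Psi$ and $\overline\Psi$ are values of linear assignment problems, and $\Psi$ is the committed Value of [1, Thm. 5].

**Theorem 5 (Value without commitment).** *Let all $c_j=1$, let no $\alpha_{ij}$ equal one, and let $\mathbf x\in\mathsf R_P$ be regular.*

1. *The Value satisfies*
$$\Psi\le\mathcal V(\mathbf x)\le\overline\Psi\le\frac{\Psi}{\sqrt{1-\bar\alpha^2}}.$$
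2. *For each $\bar\alpha\in(0,1)$, the ratio $\mathcal V/\Psi$ comes arbitrarily close to $(1-\bar\alpha^2)^{-1/2}$, already for $n=2$ and $m=1$.*
3. *Suppose that all $\alpha_{ij}\le1/2$ and that $\pi^\star$ attains $\Psi$. If every other injection $\pi:M\to N$ satisfies $\sum_ia_{i\pi(i)}\le(1-4\bar\alpha^2)\Psi$, then $\mathcal V(\mathbf x)=\Psi$.*

*Proof.* **Part 1.** Applying Lemma 1 along an optimal assignment gives $\mathcal V\ge\Psi$. Lemma 3 with $\psi=\Delta=0$ gives $a_{ij}\ge s_{ij}\sqrt{1-\bar\alpha^2}$, which proves the last inequality.

For the middle inequality, let the evaders play as in Theorem 1. If all are captured, the captures form some $\pi\in\Pi$. The time and point of a capture of $E_i$ by $P_j$ lie in the compact set
$$K_\eta=\big\{(t,z):\ \|z-x_{E_i}\|\le U_it,\ \ \|z-x_{P_j}\|\le V_jt,\ \ t+\|z\|/U_i\le\tau_i+\eta\big\}.$$
These sets decrease to $K_0$ as $\eta\downarrow0$.

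On $K_0$, the triangle inequality forces $z$ to lie on the segment from $x_{E_i}$ to the origin, with $U_it=\|z-x_{E_i}\|$. The second constraint then places $z$ outside the interior of $\mathcal A_{ij}$, so $\|z\|\le s_{ij}$. By compactness, $\max_{K_\eta}\|z\|\le s_{ij}+o(1)$. Summing over the evaders and letting $\eta\downarrow0$ gives $\mathcal V\le\overline\Psi$.

**Part 2.** Write $\alpha=\bar\alpha$ and let $s>0$. Place an evader of speed $\alpha$ at $(s+\alpha,0,0)$, and two pursuers of unit speed at $(s+\alpha,\pm\sqrt{1-\alpha^2},0)$.

If both pursuers use Lemma 1, the capture point $z$ lies in $\mathcal A_{11}\cap\mathcal A_{12}$. Adding the squares of the two defining inequalities gives $\|z-x_{E_1}\|\le\alpha$. Hence $\mathcal V\ge s$. The point $(s,0,0)$ lies on both spheres, so $\mathcal V=\overline\Psi=s$.

By (1), with $r=\alpha/\sqrt{1-\alpha^2}$,
$$\Psi=\sqrt{r^2+2\alpha s+s^2}-r .$$
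Therefore $\Psi/s\to\sqrt{1-\alpha^2}$ as $s\downarrow0$.

**Part 3.** Let $I_i$ be the point of $\mathcal A_{i\pi^\star(i)}$ nearest to the origin, so that $\sum_i\|I_i\|=\Psi$. Let $E_i$ move at full speed straight to $I_i$ and then straight to the origin. The pursuer $P_{\pi^\star(i)}$ cannot meet it before $I_i$. So $J\le\Psi$ if the captures form $\pi^\star$.

Put $\theta=\arcsin\bar\alpha$, and let $w$ be the unit vector along $x_{E_i}-I_i$. The inward normal at $I_i$ is $I_i/\|I_i\|$, so Lemma 3 gives $\angle(I_i,w)\le\theta$. At every interior point $z$ of the route, both $z$ and $x_{E_i}-z$ are nonnegative combinations of $I_i$ and $w$. Hence $\angle(z,x_{E_i}-z)\le\theta$.

Projecting onto $w$ shows that the length of the route up to $z$ exceeds $\|z-x_{E_i}\|$ by at most
$$\Delta=(1-\cos\theta)\|I_i\|\le\bar\alpha^2\|I_i\| .$$
A capture by any $P_j$ at $z$ therefore satisfies the hypotheses of Lemma 3 with $\psi=\theta$. Since $\cos2\theta=1-2\bar\alpha^2$ and $\bar\alpha\le1/2$,
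$$(1-2\bar\alpha^2)\|z\|\le a_{ij}+2\bar\alpha^2\|I_i\| .$$
If the captures form an injection $\pi\ne\pi^\star$, summation gives
$$(1-2\bar\alpha^2)J\le(1-4\bar\alpha^2)\Psi+2\bar\alpha^2\Psi=(1-2\bar\alpha^2)\Psi .$$
So $J\le\Psi$ in every play. ∎

## V. Numerical Illustrations

**Example 1.** A pursuer of unit speed and capacity two starts at the origin, and two evaders start at $(\pm1,0,0)$. If their speed is $0.3$, each needs time $10/3$ to arrive. The pursuer's first round trip lasts at most $20/7<10/3$, and it captures both. If their speed is $0.35$, then $\kappa=14/13>1$ and Lemma 4 applies with $A=B$. The evaders win, although either one alone would be captured.

**Example 2.** An evader of speed $0.8$ starts at $(1,0,0)$, and two single-capture pursuers of unit speed start at $(1,\pm0.6,0)$. This is the configuration in part 2 of Theorem 5 with $s=0.2$. The committed Value is $\Psi\approx0.129$, while $\mathcal V=0.2$. The ratio is about $1.55$, against the bound $5/3$.

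**Example 3.** Two evaders of speed $0.2$ start at $(\pm10,0,0)$, and two single-capture pursuers of unit speed start at $(\pm7,0,0)$. The two assignments have payoffs $19$ and $43/3$. Since $43/3<0.84\cdot19$, part 3 of Theorem 5 gives $\mathcal V=19$. Neither cooperation nor reassignment helps here.

## VI. Conclusion and Future Work

For a point target, a linear program decides at every regular state how many evaders an unrestricted pursuer team can stop, provided that Assumption 1 holds. For a common speed ratio and repeated captures, this description breaks down above $1/3$. Even so, $\Theta((1-\alpha)^{-2})$ pursuers of unlimited capacity, starting at the target, can capture any number of evaders of ratio $\alpha<1$.

Several questions remain open. The equality case of (5) and the null set of irregular states are not settled. The constants in Theorem 4 are far apart, and we do not know the critical speed ratio for two pursuers. For the distance payoff, Theorem 5 gives sharp bounds in general and the exact Value only under an additional condition. An exact formula, and a treatment of this payoff for larger capacities, are still missing.
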